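\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{An Elementary Proof of the Source-Condition Bounds\\ for Kernel Adversarial Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel adversarial estimators recover a function from a conditional moment restriction by solving a penalized game between two reproducing kernel Hilbert spaces. Olivas-Martinez and Rotnitzky (2025) bounded their weak error and their root mean squared error under a source condition, in terms of the critical radius of the critic class. We give a short, self-contained proof of these bounds. All the randomness is handled by one inequality for sums of vectors in a Hilbert space, which we derive from the concavity of the square root. The rest is a direct comparison of the estimator with the true solution. The proof needs no Talagrand inequality, symmetrization, contraction or peeling, and no analysis of the population regularized problem. It covers both source conditions and both types of moment function in the original result, and it gives a smaller failure probability over a wider range of penalties.
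\end{abstract}

\section{Introduction}\label{sec:intro}

Inference with instruments, proxies or shadow variables requires an estimate of a nuisance function that solves an ill-posed integral equation. Two errors of this estimate matter for debiased inference. The root mean squared error (RMSE) measures the distance to a solution, and the weak error measures the extent to which the equation is violated.

Kernel Regularized Adversarial Stabilized (KRAS) estimators \citep{dikkala2020,ghassami2022} draw a candidate solution from one reproducing kernel Hilbert space (RKHS) and a critic from another, and penalize both by their RKHS norms. \citet{omr2025}, hereafter OMR, bounded both errors of these estimators under a source condition, allowing the equation to have many solutions. Their main result has two versions: Theorem~4, for moment functions of product form, and Theorem~5, for general linear moment functions. Their proof follows \citet{bennett2023}. It splits the error at the population Tikhonov solution and controls the stochastic part with localized empirical process theory.

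The goal of this paper is to prove both versions by a simpler argument, which rests on two observations. First, each term of the adversarial criterion is a product of two linear functionals. Its sampling error is therefore governed by an average of rank-one operators, and one bound on the Hilbert--Schmidt norm of that average covers all candidates and critics at every scale. Second, the source condition is needed only to bound one inner product. Hence, as in deterministic regularization theory \citep{andreev2015}, the estimator can be compared with the true solution directly. Beyond elementary probability and basic Hilbert space theory, we use only the spectral theorem and Mercer's theorem, and these serve only to unpack the source condition.

Section~\ref{sec:estimator} defines the estimator, and Section~\ref{sec:bounds} states the assumptions and the bounds. Section~\ref{sec:compare} compares the proof with earlier ones and gives the origin of its ingredients. Section~\ref{sec:discussion} comments on its scope. The two appendices contain the complete proof.

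\section{The Integral Equation and Its Adversarial Estimator}\label{sec:estimator}

We observe independent copies $O_1,\dots,O_n$ of a random vector $O$. It has subvectors $W=(W',X)$ and $Z=(Z',X)$, with laws $P_W,P_Z$ and supports $\mc W,\mc Z$. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ for the $\mc L^2$ norm and inner product, and $\E_n$ for the sample average.

Let $r$ be a known bounded measurable function. Let $m(o;g)$ be a known map, measurable in $o$ and linear in $g$, such that $\E\{m(O;g)\}=\langle\rho,g\rangle_2$ for some $\rho\in\mc L^2(P_Z)$. The equation of interest is
\[
\cT h=\rho,\qquad\text{where}\quad \cT h(Z):=\E\{r(O)h(W)\mid Z\}.
\]
To accommodate known zeros of $\rho$, solutions are sought in the form $I_0h$, where $I_0(X)$ is the indicator of a known set, possibly the whole support of $X$. Because $X$ is part of both $W$ and $Z$, we have $\cT(I_0h)=I_0\cT h$.

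Let $\cH$ and $\cG$ be RKHSs on $\mc W$ and $\mc Z$, with kernels $K_\cH$ and $K_\cG$. Their closed balls of radius $B$ about zero are denoted by $\cH_B$ and $\cG_B$. For a constant $c\ne0$ and penalties $\lambda_\cH,\lambda_\cG>0$, define
\begin{align*}
\psi(O;h,g)&:=m(O;g)-I_0(X)r(O)h(W)g(Z)-c^2I_0(X)g(Z)^2,\\
L_n(h)&:=\sup_{g\in\cG}\big[\E_n\{\psi(O;h,g)\}-\lambda_\cG\|g\|_\cG^2\big].
\end{align*}
With $B$ as in Assumption~\ref{ass:close} below, the KRAS estimator is $\hat h:=I_0\tilde h$, where
\begin{equation}\label{eq:estimator}
\tilde h:=\arg\min_{h\in\cH_B}\big\{L_n(h)+\lambda_\cH\|h\|_\cH^2\big\}.
\end{equation}

\section{Finite-sample Bounds on the Weak Error and the RMSE}\label{sec:bounds}

We work under the hypotheses of OMR, grouped into five assumptions. The first combines their Assumptions~2 and~6.

\begin{assumption}\label{ass:kernel}
The sets $\mc W$ and $\mc Z$ are compact, and the kernels $K_\cH$ and $K_\cG$ are continuous.
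\end{assumption}

Both RKHSs are then separable, since the kernel sections at a countable dense set of points span a dense subspace. Put $k_1:=\sup_wK_\cH(w,w)^{1/2}$ and $k_2:=\sup_zK_\cG(z,z)^{1/2}$, so that $\|h\|_\infty\le k_1\|h\|_\cH$ and $\|g\|_\infty\le k_2\|g\|_\cG$. In particular, the operator
\[
\cA:\cH\to\mc L^2(P_Z),\qquad \cA h:=I_0\cT h=\cT(I_0h),
\]
is bounded. The next condition is Assumption~1 of OMR.

\begin{assumption}[Realizability]\label{ass:real}
The equation $\cA h=\rho$ has a solution in $\cH$.
\end{assumption}

The solutions form a closed affine subspace of $\cH$. We denote its element of least norm by $h_0^\dag$, and we take $h_0:=I_0h_0^\dag$ as the target of estimation.

Let $T_\cH f:=\E\{f(W)K_\cH(W,\cdot)\}$ be the kernel integral operator on $\mc L^2(P_W)$. By Mercer's theorem \citep[Theorem~4.51]{steinwart2008}, $T_\cH^{1/2}$ vanishes on the null space of $T_\cH$ and maps its orthogonal complement isometrically onto $\cH$. We write $J$ for $T_\cH^{1/2}$ viewed as a map from $\mc L^2(P_W)$ to $\cH$. Thus $JJ^*$ is the identity on $\cH$. Set $\widetilde\cT:=\cA J$.

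\begin{assumption}[Source condition]\label{ass:source}
For some $\beta>0$, one of the following holds:
\begin{enumerate}
\item[(a)] $h_0^\dag=(\cA^*\cA)^{\beta/2}h^*$ with $h^*\in\cH$;
\item[(b)] $h_0^\dag=J(\widetilde\cT^*\widetilde\cT)^{\beta/2}h^*$ with $h^*\in\mc L^2(P_W)$.
\end{enumerate}
\end{assumption}

The reproducing property gives $\langle T_\cH f,h\rangle_\cH=\langle f,h\rangle_2$, so $\cA^*\cA=T_\cH\cT^*I_0\cT$ on $\cH$. Conditions (a) and (b) are therefore Assumptions~3 and~4 of OMR. The next condition is their Assumption~5.

\begin{assumption}[Closeness]\label{ass:close}
For some $B>\|h_0^\dag\|_\cH$ and $B'>0$, the operator $\cT$ maps $\cH_{2B}$ into $\cG_{B'}$.
\end{assumption}

We set $B_1:=B'/c^2$. The last assumption distinguishes the two versions of the result and fixes a constant $b$ in each.

\begin{assumption}[Moment function]\label{ass:moment}
One of the following holds:
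\begin{enumerate}
\item[(a)] $m(o;g)=I_0(x)s(o)g(z)$ for a bounded function $s$. In this case $b:=k_2B_1$.
\item[(b)] There are constants $B_2,B_3$ with $\|m(\cdot\,;g)\|_2\le B_2\|I_0g\|_2$ and $\|m(\cdot\,;g)\|_\infty\le B_3\|g\|_\cG$ for all $g\in\cG$. In this case $b:=B_1\max\{k_2,B_3\}$.
\end{enumerate}
\end{assumption}

Case (a) is the setting of Theorem~4 of OMR. Case (b) follows from their Assumption~7, made in their Theorem~5. Its first part gives the $\mc L^2$ bound, and its second part supplies a metric $d$ for which $\|m(\cdot\,;g)\|_\infty\le B_3\,d\{m(\cdot\,;g),m(\cdot\,;0)\}\le B_3\|g\|_\cG$.

For a class $\mc C$ of functions bounded by $b$, and independent random signs $\varepsilon_i$ that are independent of the sample, let
\[
\mc R_n(\mc C,\delta):=\E\sup_{f\in\mc C,\ \|f\|_2\le\delta}\Big|\frac1n\sum_{i=1}^n\varepsilon_if(O_i)\Big|.
\]
The \emph{critical radius} $\delta_*$ of $\mc C$ is the least $\delta>0$ for which
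\begin{equation}\label{eq:critical}
\mc R_n(\mc C,\delta)\le\delta^2/b.
\end{equation}
We need it for $I_0\cdot\cG_{B_1}:=\{I_0g:g\in\cG_{B_1}\}$ and $m\circ\cG_{B_1}:=\{m(\cdot\,;g):g\in\cG_{B_1}\}$. These classes are linear images of a ball, so they equal their star hulls. For such a class, \eqref{eq:critical} holds at every $\delta\ge\delta_*$, because rescaling gives $\mc R_n(\mc C,\delta)\le(\delta/\delta_*)\mc R_n(\mc C,\delta_*)\le\delta\delta_*/b$.

From now on, $\delta_n>0$ is an upper bound on the critical radius of $I_0\cdot\cG_{B_1}$ and, under Assumption~\ref{ass:moment}(b), also on that of $m\circ\cG_{B_1}$. The following proposition contains everything we need to know about the sample.

\begin{proposition}\label{prop:deviation}
Suppose Assumptions~\ref{ass:kernel} and~\ref{ass:moment} hold and $\lambda_\cG\ge101c^2\delta_n^2/B_1^2$. With probability at least $1-3\exp(-n\delta_n^2/b^2)$, for all $h\in\cH_B$ and all $g\in\cG$,
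\begin{equation}\label{eq:deviation}
\big|(\E_n-\E)\{\psi(O;h,g)\}\big|\le\frac{c^2}{2}\|I_0g\|_2^2+\lambda_\cG\|g\|_\cG^2+C_1\delta_n^2,
\end{equation}
where the constant $C_1$ does not depend on $n$, $\delta_n$ or $\lambda_\cG$.
\end{proposition}

The first two terms on the right are of a kind that the criterion already subtracts, through its stabilizer and its penalty on the critic. Given \eqref{eq:deviation}, the main result follows from the inequality that defines $\tilde h$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:kernel}--\ref{ass:moment} hold, $\lambda_\cH>0$ and $\lambda_\cG\ge101c^2\delta_n^2/B_1^2$. With probability at least $1-3\exp(-n\delta_n^2/b^2)$,
\begin{align}
\|\hat h-h_0\|_2^2&\le c_2\Big(\frac{\delta_n^2}{\lambda_\cH}+\frac{\lambda_\cG}{\lambda_\cH}+\lambda_\cH^{\min\{\beta,1\}}\Big),\label{eq:strong}\\
\|\cT(\hat h-h_0)\|_2^2&\le c_3\Big(\delta_n^2+\lambda_\cG+\lambda_\cH^{\min\{\beta+1,2\}}\Big),\label{eq:weak}
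\end{align}
where the constants $c_2$ and $c_3$ do not depend on $n$, $\delta_n$, $\lambda_\cH$ or $\lambda_\cG$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains Theorems~4 and~5 of OMR. Those theorems assert \eqref{eq:strong} and \eqref{eq:weak} for $\lambda_\cH\le1$ and $\lambda_\cG\ge157c^2\delta_n^2/B_1^2$. The probability $\kappa(\delta_n)$ that they guarantee satisfies
\[
\kappa(\delta_n)\le1-36\exp\Big\{-\frac{n\delta_n^2}{8(1+17e)b^2}\Big\}\le1-3\exp\Big(-\frac{n\delta_n^2}{b^2}\Big).
\]
\end{remark}

\begin{remark}
Under Assumption~\ref{ass:moment}(b), one may instead define each critical radius with the bound of its own class, $k_2B_1$ or $B_3B_1$, in place of $b$. The theorem still holds. It suffices to use that bound in the corresponding applications of Lemma~\ref{lem:product}, which changes $C_1$ and can only increase the probability.
\end{remark}

\section{Contrasting the Proof with Earlier Analyses}\label{sec:compare}

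\subsection{The Stochastic Error}

OMR, following \citet{foster2023}, combine Talagrand's inequality with symmetrization, contraction and peeling, after a reduction to countable classes (their Lemmas~7--11 and Corollary~3). The resulting bound holds on a ball of $\cG$. Critics inside and outside that ball are then treated separately, and the argument is adapted to general moment functions (their Lemmas~12 and~13).

Lemmas~\ref{lem:vector} and~\ref{lem:product} below replace this chain. They control the average of a product of two linear functionals, at a cost set by the critical radius of one factor and the sup-norm of the other. The bound is homogeneous in both factors, so neither peeling nor a case distinction arises. The three terms of $\psi$ are three instances of it.

This also settles a point that the original argument leaves open. Step (II) in the proof of Lemma~12 of OMR applies their Lemma~11 with the multiplier $r\tilde h$. That lemma concerns a nonrandom multiplier, whereas $\tilde h$ is computed from the same sample, so the step requires a bound that is uniform in $h$. Inequality~\eqref{eq:cross} below is such a bound. It confirms their conclusion that the critical radius of $\cH_B$ is not needed.

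Our tools have well-known precedents. The regularized norm in Lemma~\ref{lem:product} underlies the effective dimension of \citet{zhang2002} and \citet{caponnetto2007}. Concentration of covariance operators in this norm is standard for kernel least squares; see \citet{meunier2024} for an operator analysis of two-stage kernel instrumental variable regression. The first step in the proof of Lemma~\ref{lem:product} is a form of the lower bound of \citet{mendelson2003} on localized Rademacher averages of kernel classes, obtained here by the classical fourth-moment proof of Khintchine's inequality. Up to constants, Lemma~\ref{lem:vector} is a known consequence of the inequality of \citet{talagrand1996}, and \citet{janz2026} gives a time-uniform bound of this type. Our direct proof exponentiates a smooth function of the norm, an idea used by \citet{pinelis1994}.

\subsection{The Regularization Error}

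OMR introduce the population Tikhonov solution, show that it lies in $\cH_B$, bound its bias in two norms, and expand the criterion around it (their Theorems~2 and~3 and Lemmas~5 and~6). We replace these steps by the interpolation inequality in Lemma~\ref{lem:source}. This is the method of variational inequalities \citep{hofmann2007,hein2009}, and the end of our proof of Theorem~\ref{thm:main} follows Lemmas~2(i) and~7 of \citet{andreev2015}. Evaluating the game at the true solution, and testing $\tilde h$ against a multiple of $\cT(h_0^\dag-\tilde h)$, goes back to the weak-error analysis of \citet{dikkala2020}.

Among later works, \citet{shen2026} adapt the argument of \citet{bennett2023} to equations without solutions, and \citet{tan2026} select the penalty by a discrepancy principle. Both build on the $\mc L^2$-penalized estimator of \citet{bennett2023} and its localized analysis. We know of no earlier proof of the KRAS bounds other than that of OMR.

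\section{Discussion}\label{sec:discussion}

We have reduced the KRAS error bounds to one deviation inequality and one interpolation inequality. The event on which the first holds is defined without reference to the penalties. Theorem~\ref{thm:main} therefore remains true when $\lambda_\cH$ and $\lambda_\cG$ are chosen from the data, within the stated ranges.

The argument has two limits. It relies on the Hilbert structure of both classes, so it does not replace empirical process methods for neural networks or other nonlinear classes. It also retains the closeness condition, which it uses exactly once, to produce a critic that detects the error of $\tilde h$.

\appendix

\section{Proofs of the Statements in the Main Text}\label{app:main}

The three lemmas used here are stated and proved in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Proposition~\ref{prop:deviation}]
We may assume $n\delta_n^2\ge b^2$, since otherwise the stated probability is negative. For $g\in\cG$, write
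\[
\tau:=\delta_n\|g\|_\cG/B_1,\qquad N:=\big(\|I_0g\|_2^2+\tau^2\big)^{1/2}.
\]
Let $C_m:=\|s\|_\infty$ under Assumption~\ref{ass:moment}(a), and $C_m:=\max\{1,B_2\}$ under Assumption~\ref{ass:moment}(b). By Lemma~\ref{lem:product}, each of the following holds for all $h\in\cH_B$ and $g\in\cG$, outside an event of probability at most $\exp(-n\delta_n^2/b^2)$:
\begin{align}
|(\E_n-\E)(I_0rhg)|&\le10\|r\|_\infty k_1B\,\delta_nN/b,\label{eq:cross}\\
|(\E_n-\E)(I_0g^2)|&\le10\,\tau N,\label{eq:square}\\
|(\E_n-\E)\{m(O;g)\}|&\le10\,C_m\delta_nN/b.\label{eq:linear}
\end{align}
For \eqref{eq:cross}, take $\ell(o;g)=I_0(x)g(z)$, $\cF=\cH$ and $q(o;f)=r(o)f(w)$. For \eqref{eq:square}, take the same $\ell$ with $\cF=\cG$ and $q(o;f)=f(z)$, set $f=g$, and use $k_2\le b/B_1$. For \eqref{eq:linear}, take $\cF=\mathbb R$ and $f=1$. In case (a), use the same $\ell$ with $q(o;f)=s(o)f$. In case (b), use $\ell=m$ and $q(o;f)=f$, and note that $\|m(\cdot\,;g)\|_2^2+\tau^2\le C_m^2N^2$.

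Put $C_0:=10(C_m+\|r\|_\infty k_1B)/b$. When all three bounds hold,
\begin{align*}
|(\E_n-\E)\{\psi(O;h,g)\}|&\le(C_0\delta_n+10c^2\tau)N
\le\frac{c^2}{2}N^2+\frac{(C_0\delta_n+10c^2\tau)^2}{2c^2}\\
&\le\frac{c^2}{2}\|I_0g\|_2^2+101c^2\tau^2+\frac{C_0^2}{c^2}\delta_n^2.
\end{align*}
Since $101c^2\tau^2\le\lambda_\cG\|g\|_\cG^2$, this proves \eqref{eq:deviation} with $C_1:=C_0^2/c^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Proposition~\ref{prop:deviation} and put $u:=h_0^\dag-\tilde h$. Since $\rho=\cA h_0^\dag$, for all $h\in\cH$ and $g\in\cG$ we have
\begin{equation}\label{eq:population}
\E\{\psi(O;h,g)\}=\langle\cA(h_0^\dag-h),g\rangle_2-c^2\|I_0g\|_2^2.
\end{equation}
At $h=h_0^\dag$ the inner product vanishes, so \eqref{eq:deviation} gives
\[
L_n(h_0^\dag)\le C_1\delta_n^2.
\]
At $h=\tilde h$, choose the critic $g:=\cT u/(3c^2)$. Since $\|u\|_\cH\le2B$, Assumption~\ref{ass:close} gives $g\in\cG$ and $\|g\|_\cG\le B_1/3$. Moreover $I_0g=\cA u/(3c^2)$. Hence, by \eqref{eq:deviation} and \eqref{eq:population},
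\[
L_n(\tilde h)\ge\langle\cA u,g\rangle_2-\frac{3c^2}{2}\|I_0g\|_2^2-2\lambda_\cG\|g\|_\cG^2-C_1\delta_n^2
\ge\frac{\|\cA u\|_2^2}{6c^2}-B_1^2\lambda_\cG-C_1\delta_n^2.
\]
Because $h_0^\dag\in\cH_B$, the definition \eqref{eq:estimator} implies
\[
L_n(\tilde h)-L_n(h_0^\dag)\le\lambda_\cH\big(\|h_0^\dag\|_\cH^2-\|\tilde h\|_\cH^2\big)=2\lambda_\cH\langle h_0^\dag,u\rangle_\cH-\lambda_\cH\|u\|_\cH^2.
\]
Let $D:=(\|\cA u\|_2^2+\lambda_\cH\|u\|_\cH^2)^{1/2}$ and $a:=\min\{1,1/(6c^2)\}$. The last three displays yield
\begin{equation}\label{eq:basic}
aD^2\le2C_1\delta_n^2+B_1^2\lambda_\cG+2\lambda_\cH\langle h_0^\dag,u\rangle_\cH.
\end{equation}
Let $\gamma:=\min\{\beta,1\}$. As $\|\cA u\|_2\le D$ and $\|u\|_\cH\le\lambda_\cH^{-1/2}D$, Lemma~\ref{lem:source} gives
\[
2\lambda_\cH\langle h_0^\dag,u\rangle_\cH\le2R\lambda_\cH^{(1+\gamma)/2}D\le\frac a2D^2+\frac{2R^2}{a}\lambda_\cH^{1+\gamma}.
\]
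Substituting in \eqref{eq:basic}, we obtain
\[
D^2\le c_3\big(\delta_n^2+\lambda_\cG+\lambda_\cH^{1+\gamma}\big),\qquad c_3:=\frac2a\max\Big\{2C_1,\,B_1^2,\,\frac{2R^2}{a}\Big\}.
\]
Now \eqref{eq:weak} follows from $\|\cT(\hat h-h_0)\|_2=\|\cA u\|_2\le D$. Finally, \eqref{eq:strong} follows with $c_2:=k_1^2c_3$, because $\|\hat h-h_0\|_2^2\le k_1^2\|u\|_\cH^2\le k_1^2D^2/\lambda_\cH$.
\end{proof}

\section{Supporting Lemmas}\label{app:lemmas}

The first lemma is the only place where the source condition is used.

\begin{lemma}\label{lem:source}
Suppose Assumptions~\ref{ass:kernel}--\ref{ass:source} hold, and let $\gamma:=\min\{\beta,1\}$. There is a constant $R$ such that $\langle h_0^\dag,u\rangle_\cH\le R\,\|\cA u\|_2^{\gamma}\,\|u\|_\cH^{1-\gamma}$ for all $u\in\cH$.
\end{lemma}

\begin{proof}
Let $Q$ be the identity on $\cH$ in case (a) of Assumption~\ref{ass:source}, and let $Q:=J$ in case (b). In both cases $QQ^*$ is the identity and $h_0^\dag=Q\Gamma^{\beta/2}h^*$, where $\Gamma:=(\cA Q)^*\cA Q$.

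By homogeneity we may take $\|u\|_\cH=1$. Then $v:=Q^*u$ is a unit vector, and $\langle\Gamma v,v\rangle=\|\cA u\|_2^2$. Jensen's inequality for the spectral measure of $\Gamma$ at $v$ gives $\langle\Gamma^\gamma v,v\rangle\le\langle\Gamma v,v\rangle^\gamma$. With $R:=\|\Gamma^{(\beta-\gamma)/2}h^*\|$, we conclude that
\[
\langle h_0^\dag,u\rangle_\cH=\langle\Gamma^{(\beta-\gamma)/2}h^*,\Gamma^{\gamma/2}v\rangle\le R\,\langle\Gamma^\gamma v,v\rangle^{1/2}\le R\,\|\cA u\|_2^\gamma.\qedhere
\]
\end{proof}

The second lemma is the only concentration inequality in the paper.

\begin{lemma}\label{lem:vector}
Let $\xi_1,\dots,\xi_n$ be independent copies of a mean-zero random vector $\xi$ in a separable Hilbert space, with $\|\xi\|\le1$. Suppose that $t\ge1$, that $n\E\|\xi\|^2\le t^2$, and that $n\E\langle\xi,v\rangle^2\le t\|v\|^2$ for all $v$. Then $\mathrm P\{\|\sum_{i=1}^n\xi_i\|>5t\}\le e^{-t}$.
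\end{lemma}

\begin{proof}
Let $\varphi(v):=(t^2+\|v\|^2)^{1/2}$, so that $\varphi(v)\ge\max\{t,\|v\|\}$. For fixed $v$, concavity of the square root gives
\[
\varphi(v+\xi)-\varphi(v)\le\frac{2\langle v,\xi\rangle+\|\xi\|^2}{2\varphi(v)}\le\Big\langle\frac{v}{\varphi(v)},\xi\Big\rangle+\frac{\|\xi\|^2}{2t}=:\Delta.
\]
The hypotheses, together with $\|\xi\|^4\le\|\xi\|^2$, imply
\[
|\Delta|\le\frac32,\qquad\E\Delta\le\frac{t}{2n},\qquad\E\Delta^2\le\frac{2t}{n}+\frac{1}{2n}\le\frac{5t}{2n}.
\]
Since $e^y\le1+y+y^2$ for $|y|\le3/2$, it follows that $\E e^{\varphi(v+\xi)}\le e^{\varphi(v)}e^{3t/n}$. Applying this conditionally to one summand at a time gives $\E\exp\{\varphi(\sum_i\xi_i)\}\le e^{\varphi(0)+3t}=e^{4t}$. Markov's inequality completes the proof.
\end{proof}

The last lemma applies this inequality to products of two linear functionals. It places no complexity condition on the second factor.

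\begin{lemma}\label{lem:product}
Let $\cG$ and $\cF$ be separable Hilbert spaces. Let $\ell(o;g)$ and $q(o;f)$ be measurable in $o$ and linear in $g\in\cG$ and $f\in\cF$, with $|\ell(o;g)|\le b\|g\|_\cG/B_1$ and $|q(o;f)|\le k\|f\|_\cF$. Suppose that $\delta>0$ satisfies \eqref{eq:critical} for $\mc C=\{\ell(\cdot\,;g):g\in\cG_{B_1}\}$, and that $t:=n\delta^2/b^2\ge1$. With probability at least $1-e^{-t}$, for all $g\in\cG$ and $f\in\cF$,
\[
\big|(\E_n-\E)\{\ell(O;g)q(O;f)\}\big|\le\frac{10k\delta}{b}\|f\|_\cF\|g\|_\delta,
\qquad\text{where}\quad\|g\|_\delta^2:=\|\ell(\cdot\,;g)\|_2^2+\frac{\delta^2}{B_1^2}\|g\|_\cG^2.
\]
\end{lemma}

\begin{proof}
By scaling we may assume $k=1$. The norm $\|\cdot\|_\delta$ is equivalent to $\|\cdot\|_\cG$ and comes from an inner product $\langle\cdot,\cdot\rangle_\delta$. Call the resulting Hilbert space $\cG^\delta$. Define Riesz representers $V\in\cG^\delta$ and $Y\in\cF$ by
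\[
\langle V,g\rangle_\delta=\frac{\delta}{b}\,\ell(O;g),\qquad\langle Y,f\rangle_\cF=q(O;f).
\]
They are measurable functions of $O$ because the spaces are separable. The definitions give
\begin{equation}\label{eq:features}
\|V\|_\delta\le1,\qquad\|Y\|_\cF\le1,\qquad n\E\langle V,g\rangle_\delta^2\le t\|g\|_\delta^2\quad\text{for all }g.
\end{equation}

\emph{Step 1: the quantity $M:=n\E\|V\|_\delta^2$ is at most $4t^2$.}
Let $V_i$ be the value of $V$ at $O_i$, and let $S:=\sum_i\varepsilon_iV_i$. If $\|g\|_\delta\le\delta$, then $g\in\cG_{B_1}$ and $\|\ell(\cdot\,;g)\|_2\le\delta$. Therefore
\[
\E\|S\|_\delta=\frac1b\,\E\sup_{\|g\|_\delta\le\delta}\Big|\sum_{i=1}^n\varepsilon_i\ell(O_i;g)\Big|\le\frac nb\,\mc R_n(\mc C,\delta)\le t.
\]
Averaging over the signs gives $\E\|S\|_\delta^2=M$ and
\[
\E\|S\|_\delta^4=\sum_i\E\|V_i\|_\delta^4+\sum_{i\ne j}\E\big\{\|V_i\|_\delta^2\|V_j\|_\delta^2+2\langle V_i,V_j\rangle_\delta^2\big\}\le M+3M^2.
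\]
By H\"older's inequality, $M^3\le(\E\|S\|_\delta)^2\,\E\|S\|_\delta^4\le t^2(M+3M^2)$. This gives $M\le4t^2$ when $M\ge1$. When $M<1$, the same bound holds because $t\ge1$.

\emph{Step 2: concentration in the Hilbert--Schmidt norm.}
Let $U:\cG^\delta\to\cF$ be the random rank-one operator $Ug:=\langle V,g\rangle_\delta Y$. Then $\|U\|_\HS\le\|V\|_\delta\le1$, and $n\E\|U\|_\HS^2\le4t^2$ by Step~1. Let $(e_j)$ be an orthonormal basis of $\cF$. For any Hilbert--Schmidt operator $\Lambda:\cG^\delta\to\cF$, we have $\langle U,\Lambda\rangle_\HS=\langle\Lambda V,Y\rangle_\cF$, so \eqref{eq:features} gives
\[
n\E\langle U,\Lambda\rangle_\HS^2\le n\E\|\Lambda V\|_\cF^2=\sum_jn\E\langle V,\Lambda^*e_j\rangle_\delta^2\le t\sum_j\|\Lambda^*e_j\|_\delta^2=t\|\Lambda\|_\HS^2.
\]
Centering does not increase second moments, so $\xi:=(U-\E U)/2$ satisfies the hypotheses of Lemma~\ref{lem:vector}. Thus, with probability at least $1-e^{-t}$,
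\[
\|(\E_n-\E)U\|_\HS\le10t/n=10\delta^2/b^2.
\]
The conclusion follows because $\ell(O;g)q(O;f)=(b/\delta)\langle Ug,f\rangle_\cF$ and the Hilbert--Schmidt norm dominates the operator norm.
\end{proof}

\end{document}
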